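# PROJECTION METHODS BEYOND THE MINTY CONDITION FOR LIPSCHITZ VARIATIONAL INEQUALITIES ON BOUNDED PRODUCT SETS

Claude

*Autonomous unpublished manuscript*

*In this article, we study variational inequalities with a Lipschitz operator on a product of $m$ bounded closed convex sets in Hilbert spaces, assuming neither monotonicity nor a Minty solution. We give two algorithms. Each returns a finitely supported distribution under which every block is either constant with residual at most $\varepsilon$, or has strictly negative regret. For fixed $m$, the first uses $O(\varepsilon^{-2m})$ operator evaluations in any dimension, and the second uses $O((n\log(1/\varepsilon))^m)$ in dimension $n$. Under a partial Minty condition, which is the Minty condition for $m=1$ and admits problems with no Minty solution for $m\ge2$, the output is an ordinary $\varepsilon$-solution. On this class the order $\varepsilon^{-2m}$ is optimal in high dimension, even for randomized methods, and for small $\varepsilon$ the order $n^m$ is optimal up to logarithmic factors. Finally, in infinite dimension no deterministic method converges weakly to a solution on all two-block problems of the class.*

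**Keywords:** Variational inequalities, nonmonotone, Minty condition, projection method, coarse correlated equilibrium, oracle complexity.

**MSC2020:** 47J20, 65K15, 90C60, 91A10.

## 1. Introduction

Let $H=H_1\times\dots\times H_m$ be a product of nonzero real Hilbert spaces, and let $C=C_1\times\dots\times C_m$, where each $C_i\subset H_i$ is nonempty, bounded, closed and convex. The indices $i$ are called blocks. For a Lipschitz mapping $\Gamma=(\Gamma_1,\dots,\Gamma_m)\colon C\to H$, we seek $u\in C$ with

$$\langle\Gamma(u),x-u\rangle\ge0,\quad\forall x\in C. \tag{1}$$

A Minty solution is a point $p\in C$ with $\langle\Gamma(x),x-p\rangle\ge0$ for all $x\in C$. We write $S$ and $S_D$ for the sets of solutions and of Minty solutions. After rescaling, we may and do assume

$$\operatorname{diam}C_i\le1,\qquad\|\Gamma(x)\|\le1,\qquad\|\Gamma(x)-\Gamma(y)\|\le\|x-y\|. \tag{2}$$

The hypothesis $S_D\ne\emptyset$ is the usual replacement for monotonicity. In 2015, Ye and He [2] obtained a convergent method under it by accumulating half-spaces, and Dang and Lan [3] proved an $O(\varepsilon^{-2})$ bound for extragradient methods. In 2023, Li, Zhu and Postolache [1] combined the half-spaces with Tseng's step. In 2025, Anagnostides, Farina, Sandholm and Zhang [4] gave a polynomial-time algorithm; see [5] for a later resolvent version. However, very simple couplings destroy this hypothesis. The second test problem of [1] already has $S_D=\emptyset$, and it also violates the weak Minty condition of [6] (see Example 4.1). Each of its coordinates has a Minty point of its own, but only after the preceding coordinates, in a suitable order, have been fixed.

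We therefore ask what projection methods can compute with no hypothesis beyond (2). Call a finitely supported probability measure $\mu$ on $C$ a *mixture*. The *regret* of block $i$ is

$$R_i(\mu)=\sup_{y\in C_i}\int\langle\Gamma_i(x),x_i-y\rangle\,d\mu(x).$$

Block $i$ is *fixed* if $x_i$ takes a single value $u_i$ on the support of $\mu$. Its *residual* is then

$$r_i(\mu)=\Big\|u_i-P_{C_i}\Big(u_i-\tfrac14\int\Gamma_i\,d\mu\Big)\Big\|,$$

where $P$ denotes the metric projection. A point $u$ is an *$\varepsilon$-solution* if the point mass $\delta_u$ satisfies $r_i(\delta_u)\le\varepsilon$ for all $i$. The $0$-solutions are the points of $S$.

In a concave game, a mixture with all regrets negative is a strict coarse correlated equilibrium (see [7]). In 2022, Anagnostides, Farina, Panageas and Sandholm [8] showed that in a bimatrix game one can find either such a mixture or an approximate Nash equilibrium. In [4] this alternative is obtained in polynomial time for one block, with regret $-\Omega(\varepsilon^2)$, and for two-player concave games, with strictness $\Omega(\varepsilon^6)$. It is also observed in [4] that the result cannot extend to three players, since one may add a player with zero utility. We show that the alternative extends to any number of blocks once some of them are allowed to stay fixed.

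**Definition 1.1.** Let $\varepsilon,\gamma>0$. A mixture $\mu$ is an *$(\varepsilon,\gamma)$-semistrict solution* if every block $i$ either is fixed with $r_i(\mu)\le\varepsilon$, or satisfies $R_i(\mu)\le-\gamma$.

For fixed $m$ and every problem satisfying (2), Theorems 3.1 and 3.2 compute such a mixture with $\gamma$ of order $\varepsilon^{m+1}$, using

$$O\big(\min\{\varepsilon^{-2},\,n\log(2/\varepsilon)\}^m\big)$$

evaluations of $\Gamma$, where $n=\dim H\le\infty$. The next condition forces the mixture to be a point mass.

**Definition 1.2.** Problem (1) satisfies the *partial Minty condition* if, for every nonempty set $J$ of blocks and every $\bar x\in C$, there are weights $w_i\ge0$, not all zero, and points $p_i\in C_i$ $(i\in J)$ such that

$$\sum_{i\in J}w_i\langle\Gamma_i(x),x_i-p_i\rangle\ge0\quad\text{for all }x\in C\text{ that agree with }\bar x\text{ outside }J. \tag{3}$$

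For $m=1$ this says $S_D\ne\emptyset$. A special case is the *triangular condition*: in some ordering of the blocks, for each $i$ and each $(x_1,\dots,x_{i-1})$ there is $p_i\in C_i$ with

$$\langle\Gamma_i(x),x_i-p_i\rangle\ge0\quad\text{for all }(x_i,\dots,x_m)\in C_i\times\dots\times C_m. \tag{4}$$

Indeed, (3) then holds with all the weight on the first block of $J$. Our algorithms are given no weights and no ordering, and their bounds do not depend on the weights.

Theorem 3.3 shows that, for fixed $m$, small $\varepsilon$ and large $n$, randomized methods need $\Omega(\min\{\varepsilon^{-2},n/\log n\}^m)$ evaluations even under (4). Theorem 3.4 shows that, for deterministic methods in infinite dimension, small residuals cannot be upgraded to convergence of the iterates.

Several ingredients come from earlier work. Reducing a game until the remaining incentive constraints can be made strict is the idea of Myerson's dual reduction for finite games [9]. The nearly implicit step is Nemirovski's [10], and such steps were used to bound each player's regret in [11]. The cuts of our second algorithm follow the ellipsoid-against-hope method [12] and its weighted form in [4]. The lower bound hides directions at random, as in [13]. The new elements are the recursion in which a block uses its accumulated negative regret to offset later losses, and the tree of problems that gives the matching lower bound.

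Section 2 collects the tools. Section 3 contains the algorithms, their analysis and the two negative results. Section 4 gives examples.

## 2. Preliminaries

For a set $I$ of blocks, $H_I$, $C_I$, $x_I$ and $\Gamma_I$ denote the corresponding partial products and components. The projection onto $C_I$ acts block by block. For $x\in C$ and $v\in C_I$, let $x[v]$ be the point obtained from $x$ by replacing $x_I$ with $v$. For nonempty $I$ we also use the bounded closed convex set

$$K_I=\Big\{(w,\xi)\in\mathbb R^I\times H_I:\ w_i\ge0,\ \sum_{i\in I} w_i=1,\ \xi_i\in w_iC_i\Big\}.$$

For $i\in I$ and $y\in C_i$, let $\zeta(i,y)\in K_I$ be the point with $w_i=1$, $\xi_i=y$ and all other entries zero.

Recall that a projection $P_D$ onto a closed convex set is nonexpansive. Moreover, $v=P_D(u-g/4)$ satisfies, for all $y\in D$,

$$\tfrac12\langle g,v-y\rangle\le2\langle u-v,v-y\rangle=\|u-y\|^2-\|v-y\|^2-\|u-v\|^2. \tag{5}$$

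**Lemma 2.1** ([14]). *Let $\Lambda_1,\dots,\Lambda_T$ be affine functions on a nonempty convex set $K$, and let $\alpha\in\mathbb R$. If $\min_t\Lambda_t\le\alpha$ on $K$, then some convex combination of the $\Lambda_t$ is at most $\alpha$ on $K$.*

**Lemma 2.2** ([15]). *A hyperplane through the centroid of a finite-dimensional convex body leaves at most the fraction $1-1/e$ of its volume on either side.*

**Lemma 2.3** ([16, Lemma 2.2]). *Let $a$ be uniformly distributed on the unit sphere of $\mathbb R^D$, let $\|x\|\le1$ and $0<\eta<1$. Then $\Pr(\langle a,x\rangle>\eta)\le\exp(-D\eta^2/2)$.*

**Lemma 2.4.** *If block $i$ is fixed under $\mu$, then $0\le R_i(\mu)\le5r_i(\mu)$.*

*Proof.* The choice $y=u_i$ gives the first inequality. Put $g=\int\Gamma_i\,d\mu$ and $v=P_{C_i}(u_i-g/4)$. By (2) and (5), $\langle g,u_i-v\rangle\le r_i(\mu)$ and $\langle g,v-y\rangle\le4r_i(\mu)$ for $y\in C_i$. Adding these gives the second inequality. □

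The next lemma is the estimate of [10], written for one block at a time.

**Lemma 2.5.** *Let $G\colon C_I\to H_I$ be $1$-Lipschitz, $u\in C_I$, and let $q\ge1$ be an integer. Define*

$$\vartheta^0=u,\quad\vartheta^{j+1}=P_{C_I}\big(u-\tfrac14G(\vartheta^j)\big),\quad s=\|\vartheta^1-u\|,\quad v=\vartheta^q,\quad z=\vartheta^{q+1}.$$

*Then $\frac23s\le\|u-v\|\le\frac43s$, and for all $i\in I$ and $y\in C_i$,*

$$\tfrac12\langle G_i(v),v_i-y\rangle\le\|u_i-y\|^2-\|z_i-y\|^2-\|u_i-v_i\|^2+16^{-q}s^2. \tag{6}$$

*Proof.* By induction, $\|\vartheta^{j+1}-\vartheta^j\|\le4^{-j}s$. Hence $\|v-\vartheta^1\|\le s/3$, which gives the first claim. Put $v'=\vartheta^{q-1}$. From (5) and Young's inequality,

$$\begin{aligned}
\tfrac12\langle G_i(v),z_i-y\rangle&\le\|u_i-y\|^2-\|z_i-y\|^2-\|u_i-z_i\|^2,\\
\tfrac12\langle G_i(v'),v_i-z_i\rangle&\le\|u_i-z_i\|^2-\|v_i-z_i\|^2-\|u_i-v_i\|^2,\\
\tfrac12\langle G_i(v)-G_i(v'),v_i-z_i\rangle&\le\|v_i-z_i\|^2+\tfrac1{16}\|v-v'\|^2.
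\end{aligned}$$

Add the three lines and use $\|v-v'\|\le4^{1-q}s$. □

## 3. Main results

Fix $0<\varepsilon\le1$. For $1\le l\le m$, put

$$\theta=\frac{64m}{\varepsilon},\qquad A_l=12m^2\theta^{l-1},\qquad q_l=\lceil\log_{16}(2A_l)\rceil,\qquad\gamma=\frac{\varepsilon^{m+1}}{(64m)^m}.$$

Since $\log_{16}(24m^2)\le m+1$, we have

$$q_l+2\le5m+(l-1)\ln\theta\le5m(1+\ln\theta)^{l-1}. \tag{7}$$

The first algorithm is a recursive procedure $\mathrm{Solve}(J,\bar x)$. It works on the blocks in $J$ and holds the others at their values in $\bar x\in C$. The whole problem is treated by taking $J=\{1,\dots,m\}$ and any $\bar x\in C$.

**Algorithm 3.1**

**Step 0.** If $J=\emptyset$, return $\delta_{\bar x}$. Otherwise set $I=J$.

**Step 1.** Begin phase $l=|I|$. Set $t=1$ and $u^1=\bar x_I$.

**Step 2.** Compute $\nu_t=\mathrm{Solve}(J\setminus I,\bar x[u^t])$, and define

$$G^t(v)=\int\Gamma_I(x[v])\,d\nu_t(x),\qquad v\in C_I.$$

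**Step 3.** Compute $s_t,v^t,z^t$ from $G^t,u^t,q_l$ as in Lemma 2.5. If $s_t\le\varepsilon$, return $\nu_t$. Otherwise let $\mu_t$ be the image of $\nu_t$ under $x\mapsto x[v^t]$.

**Step 4.** If $s_1^2+\dots+s_t^2<A_l$, set $u^{t+1}=z^t$, increase $t$ by one and go to Step 2. Otherwise the phase is complete, with weights $\lambda_1=\dots=\lambda_t=1$.

**Step 5.** Store the measure $\mu^{(l)}=\sum_t\lambda_t\mu_t$. Delete from $I$ a block $i$ that maximizes $\sum_t\lambda_t\|u_i^t-v_i^t\|^2$. If $I\ne\emptyset$, go to Step 1. Otherwise return $\sum_l\mu^{(l)}$ divided by its total mass.

**Remark 3.1.** We call one pass through Steps 2–4 a round. During a phase, no block of $I$ accumulates more than a constant amount of regret, and the block that moves most accumulates a large negative amount. That block is afterwards handled by the recursive calls. It may accumulate positive regret there, but the later thresholds $A_l$ are too small for this to cancel its gain.

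**Lemma 3.1.** *In every complete phase $l$ of Algorithm 3.1,*

$$A_l\le\sum_t\lambda_ts_t^2\le2A_l, \tag{8}$$

*and for all $i\in I$ and $y\in C_i$,*

$$\sum_t\lambda_t\langle G_i^t(v^t),v_i^t-y\rangle\le4-2\sum_t\lambda_t\|u_i^t-v_i^t\|^2. \tag{9}$$

*Proof.* Each $G^t$ is $1$-Lipschitz and bounded by $1$. Thus $s_t\le1/4$, and (8) follows from Step 4. Now sum (6) over $t$. The first two terms on the right telescope to at most $1$, because $u^{t+1}=z^t$. The last term sums to at most $16^{-q_l}\cdot2A_l\le1$. This proves (9). □

**Proposition 3.1.** *Let $\mu$ be returned by $\mathrm{Solve}(J,\bar x)$. Then all points of its support agree with $\bar x$ outside $J$, and every $i\in J$ either is fixed with $r_i(\mu)\le\varepsilon$ or satisfies $R_i(\mu)\le-\gamma$.*

*Proof.* We use induction on $|J|$. The empty case and the claim about the support are clear from the construction.

Case 1: the procedure returns $\nu_t$ in Step 3. The blocks in $J\setminus I$ have the required property by induction. The blocks in $I$ are fixed at $u^t$, and $G^t(u^t)=\int\Gamma_I\,d\nu_t$. Hence $\sum_{i\in I}r_i(\nu_t)^2=s_t^2\le\varepsilon^2$.

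Case 2: the procedure returns in Step 5. Then all phases are complete, and $s_t>\varepsilon$ in every round. Let $i\in J$ be the block deleted after phase $l$, and let $y\in C_i$. For each phase $k$, put

$$\Delta_k=\int\langle\Gamma_i(x),x_i-y\rangle\,d\mu^{(k)}(x).$$

If $k\ge l$, then $i\in I$ during phase $k$, and $\Delta_k$ is the left side of (9). So $\Delta_k\le4$. In phase $l$, Lemma 2.5 and (8) give $\sum_t\lambda_t\|u^t-v^t\|^2\ge\frac49A_l$. By the choice of $i$,

$$\Delta_l\le4-\frac{8A_l}{9m}.$$

If $k<l$, then $i\in J\setminus I$ during phase $k$. The induction hypothesis and Lemma 2.4 give $R_i(\nu_t)\le5\varepsilon$. Passing from $\nu_t$ to $\mu_t$ leaves $x_i$ unchanged and changes $\Gamma_i$ by at most $\|u^t-v^t\|$. Therefore

$$R_i(\mu_t)\le5\varepsilon+\tfrac43s_t\le7s_t\le7s_t^2/\varepsilon,$$

and (8) gives $\Delta_k\le14A_k/\varepsilon$.

Since $\sum_{k<l}A_k\le2A_l/\theta$ and $A_l\ge12m^2$, these estimates yield

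$$\sum_k\Delta_k\le4m-\Big(\frac89-\frac7{16}\Big)\frac{A_l}{m}\le4m-\frac5{12}\cdot12m=-m.$$

By (8) and $s_t>\varepsilon$, the total mass of $\sum_k\mu^{(k)}$ is at most $2\varepsilon^{-2}\sum_kA_k\le4A_m\varepsilon^{-2}$. Consequently

$$R_i(\mu)\le-\frac{m\varepsilon^2}{4A_m}=-\frac{\varepsilon^2}{48m\theta^{m-1}}\le-\gamma.\qquad\square$$

**Proposition 3.2.** *Suppose that phase $l$ never has more than $T_l$ rounds, and that $T_l(q_l+2)\le B^l$ for $1\le l\le m$. For a call with $|J|=k$, the number of evaluations of $\Gamma$, the number of projections and the size of the returned support are each at most $(2B)^k$.*

*Proof.* The claim holds for $k=0$. A round of phase $l$ makes one recursive call on $k-l$ blocks, $q_l+1$ projections and $q_l+1$ evaluations of $G^t$. Each of the latter needs one value of $\Gamma$ for each point in the support of $\nu_t$. By induction, all three quantities are at most

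$$\sum_{l=1}^kT_l(q_l+2)(2B)^{k-l}\le(2B)^k\sum_{l=1}^k2^{-l}\le(2B)^k.\qquad\square$$

**Theorem 3.1.** *For every problem satisfying (2), Algorithm 3.1 returns an $(\varepsilon,\gamma)$-semistrict solution with $\gamma=(64m)^{-m}\varepsilon^{m+1}$. It uses at most*

$$\big(8192\,m^3\varepsilon^{-2}\big)^m$$

*evaluations of $\Gamma$, and at most as many projections.*

*Proof.* Every round that does not return has $s_t>\varepsilon$, so we may take $T_l=2A_l\varepsilon^{-2}$. By (7) and $1+\ln\theta\le\theta$,

$$T_l(q_l+2)\le120m^3\varepsilon^{-2}\theta^{2(l-1)}\le(m\theta^2)^l.$$

Apply Propositions 3.1 and 3.2 with $B=m\theta^2$. □

Next, let $n=\dim H<\infty$. In this case the phases can be shortened by storing half-spaces. Volumes and centroids are taken in the affine hull of $K_I$. If a convex set $E\subset K_I$ has full dimension there, then its centroid $(w,\xi)$ lies in the relative interior of $K_I$. Thus all $w_i$ are positive, and we can define $u(E)=(\xi_i/w_i)_{i\in I}\in C_I$. Put

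$$\alpha_l=\varepsilon^2/A_l,\qquad T_l=\lceil5n(l+1)\ln\theta\rceil.$$

**Algorithm 3.2**

Use Algorithm 3.1 with the following Steps 1 and 4, at every level of the recursion.

**Step 1.** Begin phase $l=|I|$. Set $t=1$, $E_1=K_I$ and $u^1=u(E_1)$.

**Step 4.** Define

$$\Lambda_t(w,\xi)=\sum_{i\in I}\langle G_i^t(v^t),w_iu_i^t-\xi_i\rangle,\qquad E_{t+1}=E_t\cap\{\Lambda_t\ge0\}.$$

If $t<T_l$, set $u^{t+1}=u(E_{t+1})$, increase $t$ by one and go to Step 2. Otherwise complete the phase by choosing weights $\lambda_t\ge0$ with

$$\sum_t\lambda_ts_t^2=A_l,\qquad\sum_t\lambda_t\Lambda_t\le\alpha_l\sum_t\lambda_t\ \text{ on }K_I. \tag{10}$$

**Lemma 3.2.** *Algorithm 3.2 is well defined, and its complete phases satisfy (8) and (9).*

*Proof.* The function $\Lambda_t$ vanishes at the centroid of $E_t$, so $E_{t+1}$ again has full dimension. By (2), $|\Lambda_t|\le1$ on $K_I$.

Suppose that some $\zeta\in K_I$ has $\Lambda_t(\zeta)>\alpha_l$ for all $t\le T_l$. Then no $\Lambda_t$ is constant on $K_I$, and the last set $E_{T_l+1}$ contains $\zeta+\frac{\alpha_l}2(K_I-\zeta)$. Since $\dim K_I\le n+m-1\le2n$ and $(1-1/e)^5<e^{-2}$, Lemma 2.2 gives

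$$(\alpha_l/2)^{2n}\le(1-1/e)^{T_l}<\theta^{-2n(l+1)}.$$

This contradicts $2/\alpha_l=24m^2\varepsilon^{-2}\theta^{l-1}\le\theta^{l+1}$. So Lemma 2.1 provides weights that satisfy (10) after scaling. In particular, (8) holds.

Evaluate (10) at $\zeta(i,y)$. Since $\sum_t\lambda_t\le A_l\varepsilon^{-2}$, we obtain

$$\sum_t\lambda_t\langle G_i^t(v^t),u_i^t-y\rangle\le1.$$

On the other hand, (6) with $u_i^t$ in place of $y$ gives

$$\sum_t\lambda_t\langle G_i^t(v^t),v_i^t-u_i^t\rangle\le1-2\sum_t\lambda_t\|u_i^t-v_i^t\|^2.$$

The sum of these two inequalities implies (9). □

**Theorem 3.2.** *For every problem satisfying (2) with $\dim H=n<\infty$, Algorithm 3.2 returns an $(\varepsilon,\gamma)$-semistrict solution with $\gamma=(64m)^{-m}\varepsilon^{m+1}$. It uses at most*

$$\big(120\,mn\ln(64m/\varepsilon)\big)^m$$

*evaluations of $\Gamma$, and at most as many projections.*

*Proof.* The proof of Proposition 3.1 depends on Steps 1 and 4 only through (8) and (9), so it remains valid. We have $T_l\le6n2^l\ln\theta$, and (7) gives $q_l+2\le5m(2\ln\theta)^{l-1}$. Hence

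$$T_l(q_l+2)\le15mn(4\ln\theta)^l\le(60mn\ln\theta)^l,$$

and Proposition 3.2 applies. □

We now determine when negative regrets can occur.

**Proposition 3.3.** *The partial Minty condition holds if and only if every mixture other than a point mass has a block $i$ that is not fixed and satisfies $R_i(\mu)\ge0$.*

*Proof.* Assume the condition, and let $\mu$ not be a point mass. Let $J$ be its set of non-fixed blocks, and take $\bar x$ in its support. Integrating (3) gives $\sum_{i\in J}w_iR_i(\mu)\ge0$, so $R_i(\mu)\ge0$ for some $i\in J$.

Conversely, suppose that the condition fails for $J$ and $\bar x$. For $x$ agreeing with $\bar x$ outside $J$, put

$$\Lambda_x(w,\xi)=\sum_{i\in J}\langle\Gamma_i(x),w_ix_i-\xi_i\rangle.$$

The weakly open sets $\{\Lambda_x<0\}$ cover the weakly compact set $K_J$. Hence the minimum of finitely many $\Lambda_x$ is at most some $\alpha<0$ on $K_J$. Lemma 2.1 gives a mixture $\mu$ of these points with $\int\Lambda_x\,d\mu(x)\le\alpha$ on $K_J$. Evaluation at $\zeta(i,y)$ shows that $R_i(\mu)<0$ for all $i\in J$. The other blocks are fixed, and $\mu$ is not a point mass by Lemma 2.4. □

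**Corollary 3.1.** *Under (2) and the partial Minty condition, every $(\varepsilon,\gamma)$-semistrict solution, for any $\gamma>0$, is the point mass at an $\varepsilon$-solution. Hence Algorithms 3.1 and 3.2 find an $\varepsilon$-solution within the bounds of Theorems 3.1 and 3.2.*

*Proof.* The mixture is a point mass by Proposition 3.3. Its regrets are nonnegative by Lemma 2.4, so all its residuals are at most $\varepsilon$. □

**Corollary 3.2.** *Consider an $m$-player game whose utilities $U_i$ are concave and differentiable in $x_i$, and suppose that $\Gamma_i=-\nabla_iU_i$ satisfies (2). Under the mixture returned by either algorithm, no player gains more than $5\varepsilon$ in expectation by deviating to a fixed strategy. Every player whose strategy varies loses at least $(64m)^{-m}\varepsilon^{m+1}$ by any such deviation. For $m=2$, the output is a $5\varepsilon$-Nash equilibrium or a $2^{-14}\varepsilon^3$-strict coarse correlated equilibrium.*

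*Proof.* By concavity, the expected gain of player $i$ is at most $R_i(\mu)$. The first two claims follow from Definition 1.1 and Lemma 2.4. If exactly one player varied, Jensen's inequality would show that this player loses nothing by deviating to the mean strategy. So this case does not occur, which gives the last claim. □

Next, we show that the exponent in Theorem 3.1 cannot be lowered. Fix integers $d\ge Q\ge2$, and let each $C_i$ be the ball of radius $1/2$ centered at $0$ in $H_i=\mathbb R^d$. Put

$$\rho=\frac1{20\sqrt Q},\qquad\kappa=\frac{\rho}{3\sqrt m}.$$

We use words of length at most $m$ over the alphabet $\{1,\dots,Q\}$. For each word $\tau$ of length $i-1<m$, choose orthonormal vectors $a_{\tau1},\dots,a_{\tau Q}\in H_i$. For a nonempty word $\omega$, put $\eta_\omega(x)=\langle x_{|\omega|},a_\omega\rangle/\rho$. Define

$$\varphi_+(\eta)=P_{[0,1]}(\eta-3),\quad\varphi_-(\eta)=P_{[0,1]}(3-\eta),\quad\varphi_0(\eta)=P_{[0,1]}(2-|\eta-3|),$$

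and then the following functions of $x$:

$$\begin{aligned}
&\chi_{\tau j}=\min\{\varphi_+(\eta_{\tau1}),\dots,\varphi_+(\eta_{\tau(j-1)}),\varphi_-(\eta_{\tau j})\},\\
&\pi_\emptyset=1,\qquad\pi_{\tau j}=\min\{\pi_\tau,\chi_{\tau j}\},\\
&\sigma_\omega=\min_j\varphi_+(\eta_{\omega j})\ \text{ if }|\omega|<m,\qquad\sigma_\omega=1\ \text{ if }|\omega|=m.
\end{aligned}$$

Informally, $\pi_\tau$ switches on the subproblem $\tau$, and $\sigma_\tau$ reports that it has been solved. The operator is defined by

$$g_\tau=\sum_{j=1}^Q\big(\varphi_0(\eta_{\tau j})+\min\{\chi_{\tau j},\sigma_{\tau j}\}\big)a_{\tau j},\qquad
\Gamma_i=-\kappa\sum_{|\tau|=i-1}\frac{\pi_\tau\,g_\tau}{\max\{1,\|g_\tau\|\}}. \tag{11}$$

**Lemma 3.3.** *The operator (11) satisfies (2) and (4). If $\varepsilon<1/(1200\sqrt{mQ})$, then every $\varepsilon$-solution $x$ has $\eta_Q(x)\ge4$, where the subscript is the one-letter word $Q$.*

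*Proof.* For $j<j'$, the inequality $\chi_{\tau j}>0$ requires $\eta_{\tau j}<3$, while $\chi_{\tau j'}>0$ requires $\eta_{\tau j}>3$. So at any point at most one of $\chi_{\tau1},\dots,\chi_{\tau Q}$ is positive. It follows that at most one $\pi_\tau$ of each length is positive.

On a convex set, a finite sum of $M$-Lipschitz maps, no two of which are nonzero at the same point, is $M$-Lipschitz. Indeed, if different maps are nonzero at the two ends of a segment, then both vanish at some point of the segment, and we split the segment there.

The functions $\chi,\pi,\sigma$ are $\rho^{-1}$-Lipschitz. By orthonormality, so is $\sum_j\varphi_0(\eta_{\tau j})a_{\tau j}$. Hence $g_\tau$ is $2\rho^{-1}$-Lipschitz. The map $g\mapsto g/\max\{1,\|g\|\}$ is the projection onto the unit ball, so $\Gamma_i$ has Lipschitz constant at most $3\kappa/\rho=m^{-1/2}$. Also $\|\Gamma_i\|\le\kappa$. This proves (2).

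The functions $\pi_\tau$ with $|\tau|=i-1$ depend only on $x_1,\dots,x_{i-1}$. If they all vanish, then $\Gamma_i=0$, and we take $p_i=0$. If $\pi_\tau>0$, take $p_i=5\rho\sum_ja_{\tau j}$, which has norm $1/4$. The coefficient $c_j$ of $a_{\tau j}$ in $g_\tau$ is nonnegative and vanishes when $\eta_{\tau j}\ge5$. Thus

$$\langle-g_\tau,x_i-p_i\rangle=\rho\sum_jc_j(5-\eta_{\tau j})\ge0,$$

which proves (4). If $\Gamma_i(x)\ne0$, the point $y=p_i-\Gamma_i(x)/(4\|\Gamma_i(x)\|)$ lies in $C_i$. By Lemma 2.4,

$$5r_i(\delta_x)\ge R_i(\delta_x)\ge\tfrac14\|\Gamma_i(x)\|. \tag{12}$$

Finally, let $\eta_Q(x)<4$, so that $\sigma_\emptyset<1$. Choose a longest word $\tau$ with $\pi_\tau=1$ and $\sigma_\tau<1$. Then $|\tau|<m$. Let $j$ be the first letter with $\eta_{\tau j}<4$. If $\eta_{\tau j}\ge2$, then $\varphi_0(\eta_{\tau j})=1$. Otherwise $\chi_{\tau j}=\pi_{\tau j}=1$, and $\sigma_{\tau j}=1$ by the choice of $\tau$. In both cases $\|g_\tau\|\ge1$, so $\|\Gamma_i(x)\|=\kappa$ for $i=|\tau|+1$. By (12),

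$$r_i(\delta_x)\ge\frac{\kappa}{20}=\frac1{1200\sqrt{mQ}}>\varepsilon.\qquad\square$$

List the nonempty words as $\omega_1,\dots,\omega_N$ in lexicographic order, except that each word comes after all of its extensions. Then $Q^m\le N\le2Q^m$, and $\omega_N$ is the one-letter word $Q$. Let $\Gamma^{(k)}$ be given by (11), with $\eta_{\omega_h}$ replaced by $0$ throughout for all $h\ge k$.

**Lemma 3.4.** *The map $\Gamma^{(k)}$ depends only on $a_{\omega_1},\dots,a_{\omega_k}$. If $\eta_{\omega_h}(x)\le1$ for all $h\ge k$, then $\Gamma(x)=\Gamma^{(k)}(x)$.*

*Proof.* The second claim holds because $\varphi_+,\varphi_-,\varphi_0$ are constant on $(-\infty,1]$.

All scalar coefficients in $\Gamma^{(k)}$ depend only on the $\eta_{\omega_h}$ with $h<k$. It remains to exclude a nonzero coefficient on $a_\omega$ for $\omega=\omega_h$, $h>k$. Such a coefficient would require $\pi_\omega>0$ and $\sigma_\omega>0$.

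If $|\omega|<m$, then $\omega_{h-1}=\omega Q$, and $\sigma_\omega>0$ gives $\eta_{\omega_{h-1}}>3$. If $|\omega|=m$, write $\omega=\tau j1\cdots1$ with $j>1$, where the final string of ones may be empty. Then $\omega_{h-1}=\tau(j-1)$, and $\pi_\omega>0$ again gives $\eta_{\omega_{h-1}}>3$. Both cases are impossible, since $\eta_{\omega_{h-1}}$ was replaced by $0$. □

By a randomized method we mean a rule that chooses each evaluation point in $C$, and finally its output in $C$, as a measurable function of a random seed and the values of $\Gamma$ seen so far. Evaluations outside $C$ give nothing more if $\Gamma$ is extended as $\Gamma\circ P_C$.

**Theorem 3.3.** *Let $m\ge1$, $Q\ge2$, $d\ge1300\,mQ\ln Q$ and $0<\varepsilon<1/(1200\sqrt{mQ})$. Let $C$ be the above product of $m$ balls in $\mathbb R^d$. For every randomized method using fewer than $Q^m$ evaluations, there is an operator satisfying (2) and (4) for which the method returns an $\varepsilon$-solution with probability at most $1/4$.*

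*Proof.* Choose the orthonormal systems in (11) independently and uniformly at random, and fix the seed. Consider the auxiliary run in which the $k$-th point $x^k$ is answered by $\Gamma^{(k)}(x^k)$. Counting the output as the last point, there are at most $Q^m\le N$ points.

By Lemma 3.4, $x^k$ depends only on $a_{\omega_1},\dots,a_{\omega_{k-1}}$. Conditionally on these vectors, each $a_{\omega_h}$ with $h\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-Q$. Every block of $x^k$ has norm at most $1/2$. Hence Lemma 2.3 gives

$$\Pr\big(\eta_{\omega_h}(x^k)>1\big)\le\exp\Big(-\frac{d-Q}{200Q}\Big)\le Q^{-6m}.$$

There are at most $N^2\le4Q^{2m}$ pairs $(k,h)$. So, with probability at least $1-4Q^{-4m}\ge3/4$, we have $\eta_{\omega_h}(x^k)\le1$ whenever $h\ge k$.

On this event the true run coincides with the auxiliary run, by Lemma 3.4 and induction on $k$. Its output has $\eta_Q\le1$, and is not an $\varepsilon$-solution by Lemma 3.3. Averaging over the seed and applying Fubini's theorem gives the required operator. □

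**Remark 3.2.** Fix $m$, put $n=md$, and take $Q$ as large as Theorem 3.3 permits. For small $\varepsilon$ and large $n$, the worst-case number of evaluations under the partial Minty condition lies between constant multiples of

$$\min\{\varepsilon^{-2},\,n/\ln n\}^m\quad\text{and}\quad\min\{\varepsilon^{-2},\,n\ln(1/\varepsilon)\}^m.$$

With no restriction on the dimension, it is $\Theta(\varepsilon^{-2m})$. By Corollary 3.1, the same bounds hold for the task in Theorems 3.1 and 3.2.

Under the partial Minty condition, running either algorithm with $\varepsilon=2^{-k}$ gives points whose strong cluster points all lie in $S$. The last theorem shows that convergence itself cannot be guaranteed. Its idea, that a solution in $\ell_2$ can encode a limit, is related to [17]. Here a deterministic method chooses its $k$-th evaluation point from the previous values, and its $k$-th iterate from the first $k$ values.

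**Theorem 3.4.** *There is a set $C=C_1\times C_2\subset\ell_2\times\mathbb R$ with the following property. For every deterministic method there is an operator satisfying (2) and (4), with $S\ne\emptyset$, for which the iterates do not converge weakly to a point of $S$.*

*Proof.* Let $C_1$ be the ball of radius $2$ centered at $0$ in $\ell_2$, whose unit vectors are $e_0,e_1,\dots$, and let $C_2=[-1,1]$. The operators below are bounded and Lipschitz with absolute constants, so one fixed rescaling gives (2).

Let $x^k$ be the first block of the $k$-th evaluation point, and let $y_k$ be the second block of the $k$-th iterate. Put $d_0=1$ and $d_k(x)=\operatorname{dist}(x,\{x^1,\dots,x^k\})$. We shall choose intervals $D_k$ and numbers $c_k$, and set

$$\Gamma_1(x,y)=\sum_{k\ge1}2^{-k}\Big[d_{k-1}(x)\big(x(0)-P_{D_k}x(0)\big)e_0+d_k(x)\big(x(k)-c_k\big)e_k\Big],$$

$$\Gamma_2(x,y)=\psi(x)=\sum_{k\ge1}(-1)^kx(k)^2.$$

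The value at the $k$-th evaluation point involves only $x^1,\dots,x^k$, $D_1,\dots,D_k$ and $c_1,\dots,c_{k-1}$. Hence the choices can be made while the method runs.

Once $x^k$ is known, choose a closed interval $D_k\subset D_{k-1}$, where $D_0=[0,1]$, that has positive length at most $2^{-k}$ and does not contain $x^k(0)$. Put $c_1=2^{-1/2}$. For $k\ge2$, once $y_k$ is known, let $\Psi_k=\sum_{1\le j<k}(-1)^jc_j^2$. Call $k$ a *switch* if

$$(-1)^k\Psi_k<0\quad\text{and}\quad y_k\operatorname{sign}\Psi_k\le-\tfrac12.$$

At a switch put $c_k=(3|\Psi_k|/2)^{1/2}$, so that $\Psi_{k+1}=-\Psi_k/2$. Otherwise put $c_k=0$. Then $\sum_{k\ge1}c_k^2\le2$. Let $c_0$ be the common point of the intervals $D_k$, and put $p=(c_0,c_1,\dots)\in C_1$.

Every term of $\langle\Gamma_1(x,y),x-p\rangle$ is nonnegative. We claim that some term is positive when $x\ne p$. If $x=x^k$ with $k$ minimal, this holds for the $k$-th term in direction $e_0$. If $x$ differs from all $x^k$, then all $d_k(x)$ are positive, and for some $k\ge1$ either $x(k)\ne c_k$ or $x(0)\notin D_k$. This proves the claim.

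Thus (4) holds with $p_1=p$ and $p_2=-\operatorname{sign}\psi(x)$, and every solution has first block $p$. Since $\Gamma_1(p,y)=0$, the point $(p,-\operatorname{sign}\psi(p))$ belongs to $S$.

If there are infinitely many switches, then $y_k\ge1/2$ and $y_k\le-1/2$ both occur infinitely often, so the iterates have no weak limit. If there are finitely many, then $\Psi_k=\psi(p)\ne0$ for large $k$, and the above solution is the only one. Weak convergence to it would give $y_k\operatorname{sign}\Psi_k\to-1$ and force a further switch, a contradiction. □

## 4. Examples

We verify the partial Minty condition for two kinds of problems. The condition is unaffected by the rescaling that gives (2).

**Example 4.1** ([1, Example 4.2]). Let $C=[-1,1]\times[-2,2]\times[-3,3]$ and

$$\Gamma(x)=\Big(x_1-x_2,\ \frac{x_3}{1+\|x\|^2},\ \frac{x_3}{1+\|x\|^2}\Big).$$

Given $p\in C$, take $b\in(-1,1)$ with $b\ne p_1$, and let $x=(b,b+h,0)$ with $h$ small. Then

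$$\langle\Gamma(x),x-p\rangle=-h(b-p_1),\qquad\|\Gamma(x)\|^2=h^2.$$

Hence $S_D=\emptyset$. The weak Minty inequality $\langle\Gamma(x),x-p\rangle\ge-c\|\Gamma(x)\|^2$ also fails at interior points of $C$, for every $c\ge0$. However, (4) holds in the order $3,2,1$, with

$$p_3=0,\qquad p_2=-2\operatorname{sign}x_3,\qquad p_1=P_{[-1,1]}x_2.$$

So Corollary 3.1 covers this problem.

**Example 4.2.** Suppose that the blocks can be divided into ordered groups, and that $\Gamma_E(x)=f_E(x)M_E(x)$ for each group $E$. Here $f_E\ge0$ is a scalar function of all the variables, and $M_E$ is continuous and independent of the later groups. Suppose also that $(w_iM_i)_{i\in E}$ is monotone in $x_E$ for some positive weights $w_i$.

Given $J$ and $\bar x$, let $E$ be the first group that meets $J$. When the blocks outside $J$ are held fixed, $(w_iM_i)_{i\in E\cap J}$ is a continuous monotone map of $x_{E\cap J}$ alone. Such a map has a Minty solution on the bounded closed convex set $C_{E\cap J}$ [18, Chapter III]. Multiplying its Minty inequality by $f_E$ gives (3), with zero weights on $J\setminus E$.

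Thus Corollary 3.1 applies whenever (2) holds, even if the groups, their order and the weights are unknown. With a single group, this includes Rosen's diagonally strictly concave games [19] on product sets, with a bound independent of the weights.

## 5. Conclusions

Every Lipschitz variational inequality on a product of $m$ bounded closed convex sets has approximate semistrict solutions, and for fixed $m$ they can be found with $O(\varepsilon^{-2m})$ evaluations in any dimension. Under the partial Minty condition they are ordinary approximate solutions. The order $\varepsilon^{-2m}$ is optimal for both tasks when the dimension is unrestricted.

Our bounds count evaluations and projections; we have not analyzed the cost of the centroids and weights in Algorithm 3.2. The logarithmic gap in Remark 3.2 and the best possible exponent of $\varepsilon$ in $\gamma$ remain open.
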